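# A SHORT PROOF OF THE MEAN SQUARE RATE FOR RETRACTED KERNEL ESTIMATES OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

A self-contained proof is given of the bound $O(c_n^2\gamma_n)$ of Singh and Ahmad (1987) for the pointwise mean square error of a kernel regression estimate retracted to $[-c_n,c_n]$. It consists of one triangle inequality and one bias-variance calculation. Their hypotheses are supplemented by two conditions which their proof uses without stating: that Taylor's formula can be integrated over the response, and that distant observations contribute little. Examples show that the bound is false if either is omitted. Under the same conditions the factor $c_n^2$ is removed whenever $c_n^2\gamma_n$ is bounded.

*Key words and phrases:* Regression curve, kernel estimate, retraction, mean square error, rates.

## 1. Introduction

The regression of a response $Y$ on a predictor $X$ is a quotient $r=h/g$, where $g$ is the density of $X$. When no model for $r$ is available, one may divide a kernel estimate of $h$ by a kernel estimate of $g$. The denominator can come close to zero, and so the mean square error of the quotient is harder to control than that of either part.

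Singh and Ahmad [6] met this difficulty by retracting the quotient to a growing interval. Their main result, Theorem 3.1 of [6], bounds the mean square error of the resulting estimate. Their proof, the only earlier one known to us, imports an inequality for truncated ratios from Singh [5]. It then finds the exact asymptotic biases and variances of the two parts by limit arguments of the type in Parzen [4]. For related estimates, Comte and Marie [1] split the sample space according to the size of the denominator. Doukhan and Lang [3], extending work of Collomb, expand the ratio and use higher moments and a nonnegative kernel.

The proof below needs no imported lemma, no limit theorem, no expansion of the ratio and no splitting of the sample space. Its two steps have known ancestors. Lemma 3.1 is a form, for retracted ratios, of the inequality of Singh [5] as simplified by Datta [2]. We recall the latter from memory as

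$$|z|\,(|y/z-y'/z'|\wedge L)\le |y-y'|+(|y/z|+L)\,|z-z'| .$$

Lemma 3.2 is a localized form of the usual bias-variance calculation (Tsybakov [8], Section 1.2). We claim neither device as new. The simplification is that these two steps, each proved in a few lines, make up the whole argument.

The theorem cannot be proved exactly as printed in [6], because in that form it is false. We add the two conditions (C1) and (C2) of Section 2. The first is an interchange of integrals made in [6]. Given the first, the second is equivalent to the orders of bias and variance asserted there. Thus every case in which the steps of the original proof are valid is covered. The kernels, bandwidths and retraction levels are as general as in [6].

Section 2 defines the estimates and states the conditions. Section 3 proves the theorem and sharpens it. Section 4 gives a uniform version, and Section 5 gives the counterexamples. Limits are taken as $n\to\infty$, and unmarked integrals extend over the real line.

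## 2. The estimates and the conditions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, which has density $f$. Fix a positive integer $s$, write $f^{(s,0)}=\partial^sf/\partial x^s$, and put

$$g(x)=\int f(x,y)\,dy,\qquad h(x)=\int yf(x,y)\,dy,\qquad p(x)=\int y^2f(x,y)\,dy,$$

$$g_s(x)=\int f^{(s,0)}(x,y)\,dy,\qquad h_s(x)=\int yf^{(s,0)}(x,y)\,dy .$$

The kernel $K$ is a bounded Borel function with

$$\int K=1,\quad \int t^jK(t)\,dt=0\ \ (0<j<s),\quad \int|t|^s|K(t)|\,dt<\infty,\quad \lim_{|t|\to\infty}tK(t)=0. \tag{2.1}$$

For positive bandwidths $\delta=\delta_n\to0$ and $\eta=\eta_n\to0$, let

$$\hat h(x)=\frac1{n\delta}\sum_{j=1}^nY_jK\Big(\frac{X_j-x}{\delta}\Big),\qquad \hat g(x)=\frac1{n\eta}\sum_{j=1}^nK\Big(\frac{X_j-x}{\eta}\Big).$$

Let $\{a\}_c$ be the point of $[-c,c]$ nearest to $a$. The estimates of $r=h/g$ are

$$\hat r=\{\hat h/\hat g\}_{c_n},\qquad r^*=\{\hat h/\hat g\}_{c_0},$$

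where $0<c_n=c_n(x)\to\infty$, and $c_0=c_0(x)$ is a known bound for $|r(x)|$ if there is one. When $\hat g=0$, each estimate may take any value in its interval. We omit the argument $x$ where convenient, and set

$$\gamma_n=\max\{\delta^{2s},\eta^{2s},(n\delta)^{-1},(n\eta)^{-1}\}.$$

To treat numerator and denominator together, let

$$(\hat m,m,m_s,q,b)\quad\text{stand for either}\quad(\hat h,h,h_s,p,\delta)\quad\text{or}\quad(\hat g,g,g_s,g,\eta).$$

The following conditions are imposed for both choices and for all sufficiently small $\varepsilon>0$.

**(C1)** *Taylor's formula can be integrated in $y$.* There is a polynomial $P$ of degree less than $s$ such that

$$m(x+v)=P(v)+\int_0^v\frac{(v-u)^{s-1}}{(s-1)!}\,m_s(x+u)\,du,\qquad |v|\le\varepsilon .$$

**(C2)** *Distant observations contribute little.*

$$\int_{|v|>\varepsilon}K(v/b)\,m(x+v)\,dv=O(b^{s+1}),\qquad \int_{|v|>\varepsilon}K^2(v/b)\,q(x+v)\,dv=O(b).$$

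Condition (C2) is automatic if $K$ has compact support, or if $g$ and $p$ are bounded. These and other cases are verified in Remark 3.2.

## 3. Pointwise consistency with a bound for the mean square error

**THEOREM 3.1.** *Let $h_s$, $g_s$ and $p$ be continuous at $x$, or merely bounded near $x$. Let $g(x)>0$, and let* (C1) *and* (C2) *hold. Then*

$$\mathrm E(\hat r(x)-r(x))^2=O(c_n^2\gamma_n). \tag{3.1}$$

*If $|r(x)|\le c_0(x)$, then also $\mathrm E(r^*(x)-r(x))^2=O(\gamma_n)$.*

The proof rests on two lemmas. The first involves no probability.

**LEMMA 3.1.** *If $g>0$ and $|r|\le c$, then $\hat r=\{\hat h/\hat g\}_c$ satisfies*

$$g|\hat r-r|\ \le\ |\hat h-r\hat g|+|\hat g-g|\,|\hat r-r|\ \le\ |\hat h-h|+3c\,|\hat g-g| . \tag{3.2}$$

PROOF. Retraction to an interval containing $r$ moves no point away from $r$. Hence $|\hat g|\,|\hat r-r|\le|\hat h-r\hat g|$, which also holds when $\hat g=0$. Since $g\le|\hat g|+|\hat g-g|$, the first inequality follows. For the second, use $\hat h-r\hat g=(\hat h-h)-r(\hat g-g)$ and $|\hat r-r|\le2c$. ∎

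**LEMMA 3.2.** *Under the hypotheses of Theorem* 3.1,

$$\operatorname{var}\hat m(x)=O((nb)^{-1}),\qquad \mathrm E\,\hat m(x)-m(x)=O(b^s).$$

PROOF. Fix $\varepsilon$ so small that $m_s$ and $q$ are bounded on $[x-\varepsilon,x+\varepsilon]$. (For $q=g$ this follows from (C1).) By independence and (C2),

$$\operatorname{var}\hat m\le\frac1{nb^2}\int K^2(v/b)\,q(x+v)\,dv\le\frac1{nb^2}\Big[Cb\int K^2+O(b)\Big]=O((nb)^{-1}).$$

Next define $R$ by

$$m(x+v)=P(v)+R(v)+m(x+v)\,I(|v|>\varepsilon).$$

Then $|R(v)|\le C|v|^s$ for all $v$, because $R$ is the remainder in (C1) for $|v|\le\varepsilon$ and equals $-P$ elsewhere. Integrate this identity against $b^{-1}K(v/b)$. The left side gives $\mathrm E\,\hat m$, and by (2.1) the polynomial gives $P(0)=m(x)$. Thus

$$\mathrm E\,\hat m-m(x)=\int K(t)R(bt)\,dt+\frac1b\int_{|v|>\varepsilon}K(v/b)\,m(x+v)\,dv. \tag{3.3}$$

The first term is at most $Cb^s\int|t|^s|K(t)|\,dt$ in absolute value, and the second is $O(b^s)$ by (C2). ∎

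PROOF OF THEOREM 3.1. As soon as $c_n\ge|r|$, squaring (3.2) gives

$$\mathrm E(\hat r-r)^2\le\frac2{g^2}\Big[\mathrm E(\hat h-h)^2+9c_n^2\,\mathrm E(\hat g-g)^2\Big]. \tag{3.4}$$

Both expectations on the right are $O(\gamma_n)$ by Lemma 3.2. For $r^*$, replace $c_n$ by $c_0$. ∎

This completes the proof. The remarks which follow concern the scope of the two conditions.

*Remark* 3.1. Condition (C1) results from expanding $f(x+v,y)$ by Taylor's formula, integrating against $dy$ or $y\,dy$, and exchanging the order of integration in the remainder. Singh and Ahmad do not assume that $g_s$ and $h_s$ are derivatives of $g$ and $h$. However, they make this exchange in passing from their (3.6) to their (3.7), and Example 5.1 shows that it is not automatic. Condition (C1) holds, for instance, if $g$ and $h$ have continuous $s$-th derivatives $g_s$ and $h_s$ near $x$.

*Remark* 3.2. Each of the following implies (C2).

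(i) $K$ has compact support.

(ii) $g$ and $p$ are bounded.

(iii) $\mathrm EY^2<\infty$ and $|t|^{s+1}K(t)$ is bounded.

(iv) $g_s$, $h_s$ and $p$ are integrable, and the formula in (C1) holds for all $v$.

Integrability, as in (iv), is the hypothesis of the lemma of Parzen [4] invoked in [6].

In case (i) both integrals in (C2) vanish for large $n$. The second integral is at most $b\sup q\int K^2$ in case (ii). In cases (iii) and (iv) it is at most $(b/\varepsilon)^2\sup|tK(t)|^2\int q$.

The first integral is bounded by $(b/\varepsilon)^{s+1}\sup|t^{s+1}K(t)|\int|m|$ in case (iii). In the two remaining cases $|m(x+v)|\le C|v|^s$ for $|v|>\varepsilon$. This follows in (ii) from $|h|\le(g+p)/2$, and in (iv) from $|m(x+v)|\le|P(v)|+|v|^{s-1}\int|m_s|$. The first integral is then bounded by $Cb^{s+1}\int|t|^s|K(t)|\,dt$.

*Remark* 3.3. Given the other hypotheses, (C2) is also necessary for the conclusion of Lemma 3.2. If the bias is $O(b^s)$, then (3.3) gives the first half of (C2). The second integral in (C2) is at most $nb^2\operatorname{var}\hat m+b^2(\mathrm E\,\hat m)^2$, which is then $O(b)$. So (C2) holds whenever the formulas (3.7) and (3.9) of [6], and their analogues for $\hat g$, give the correct orders.

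Section 5 of [6] recommends choosing $c_n$ so that the bound (3.1) tends to zero. For such a choice, Lemma 3.1 shows that $\hat r$ attains the rate obtained for $r^*$.

**COROLLARY 3.1.** *Under the hypotheses of Theorem* 3.1, *if $c_n^2\gamma_n=O(1)$, then $\mathrm E(\hat r(x)-r(x))^2=O(\gamma_n)$.*

PROOF. Put $D=|\hat r-r|$, $U=|\hat h-r\hat g|/g$ and $V=|\hat g-g|/g$. For $c_n\ge|r|$, the first inequality in (3.2) gives $D\le U+VD\le U+(1+V^2)D/2$. Therefore

$$D\le2U+V^2D\le 2U+2c_nV^2 .$$

By Lemma 3.2, $\mathrm EU^2=O(\gamma_n)$. Further, $\hat g-\mathrm E\hat g$ is a sum of independent centred terms bounded by $\beta=2\sup|K|/(n\eta)=O(\gamma_n)$. Its fourth moment is thus at most $3(\operatorname{var}\hat g)^2+\beta^2\operatorname{var}\hat g$. Since $\gamma_n\to0$, Lemma 3.2 yields $\mathrm EV^4=O(\gamma_n^2)$. Hence $\mathrm ED^2=O(\gamma_n+c_n^2\gamma_n^2)=O(\gamma_n)$. ∎

The use of higher moments of the denominator goes back to Collomb; see [3].

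## 4. Uniform consistency

The same proof bounds the mean square error uniformly when its hypotheses hold uniformly.

**THEOREM 4.1.** *Let $\varepsilon>0$, and let $B$ be a set with $\inf_Bg>0$ and $\inf_Bc_n\to\infty$. Suppose that $g$, $p$, $g_s$ and $h_s$ are bounded on the set of points within $\varepsilon$ of $B$. Suppose also that* (C1) *and* (C2) *hold with this $\varepsilon$ at every $x\in B$, the latter uniformly. Then*

$$\sup_{x\in B}\mathrm E(\hat r(x)-r(x))^2=O\Big(\gamma_n\sup_{x\in B}c_n^2(x)\Big).$$

PROOF. Since $|h|\le(g+p)/2$, the function $h$ is bounded within $\varepsilon$ of $B$, and $r$ is bounded on $B$. By (C1) the polynomials $P$ are uniformly bounded on $[-\varepsilon,\varepsilon]$, and hence so are their coefficients. The constants in Lemma 3.2 can therefore be chosen independently of $x\in B$. For large $n$, (3.4) holds throughout $B$, and the result follows. ∎

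We make no claim about Theorem 4.2 of [6], in which the supremum is inside the expectation.

## 5. Concluding remarks

It remains to show that neither added condition can be omitted. In both examples $x=0$, $\delta=\eta=n^{-1/(2s+1)}$ and $c_n=\log n$. The response is bounded, $f(u,y)$ is infinitely differentiable in $u$ for each $y$, and all the printed hypotheses of Theorem 3.1 of [6] hold.

*Example* 5.1 (failure without (C1)). Let $\psi$ be a smooth density with compact support which equals $1$ near $0$. Let $\phi$ be a smooth even density supported in $1\le|y|\le2$, and let $\lambda$ be the uniform density on $[1,3]$. Put

$$f(u,y)=\tfrac12\psi(u)\big[\lambda(y)+|u|^{-1}\phi(y/u)\big],$$

where the last term is $0$ at $u=0$. For each fixed $y$ that term vanishes for $u$ near $0$. Direct calculation gives, for all $u$,

$$g_s(u)=h_s(u)=\psi^{(s)}(u),\qquad p(u)=\tfrac12\psi(u)\Big[\tfrac{13}3+u^2\int y^2\phi(y)\,dy\Big].$$

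These functions are continuous, and (C2) holds by Remark 3.2(ii). Now $g(0)=1/2$ and $h(0)=1$, so $r(0)=2$. But $g=h=\psi$ away from $0$, so the calculation of Lemma 3.2, with $\psi$ in place of $m$, shows that $\hat g(0)$ and $\hat h(0)$ tend to $1$ in mean square. Thus $\hat r(0)\to1$ in probability, and (3.1) fails.

*Example* 5.2 (failure without (C2)). The need for kernel decay in density estimation has been pointed out by Skorski [7]. The following example shows that the decay in (2.1) does not suffice here.

Take $s=1$. For $k\ge2$ let $b_k=64^{-k}$ and $J_k=(k,k+b_k)$. Let $g$ be a smooth density with $g(0)>0$ which gives mass $1/2$ to $[-1/2,1/2]$ and mass $2^{-k}$ to $J_k$. Let $Y=I(X>1)+\xi$, where $\xi$ is uniform on $[-1,1]$ and independent of $X$. Then $g_1$, $h_1$ and $p$ are continuous, (C1) holds, and $r(0)=0$. Put

$$K(t)=a\Big[I(|t|<1)+\sum_{k\ge2}b_k^{3/2}I(b_kt\in J_k)\Big],$$

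with $a$ chosen so that $\int K=1$. The $k$-th term has height $512^{-k}$ on the unit interval starting at $k64^k$, so (2.1) holds.

Let $n=b_k^{-3}$, so that $\delta=\eta=b_k$. The number $N$ of the $X_j$ lying in $J_k$ is binomial with mean $n2^{-k}\to\infty$. Splitting the integral for $\mathrm E\hat g$ at $|v|=1$ gives

$$\mathrm E\,\hat g\le M:=\sup_{|v|\le1}g(v)+\sup_t|tK(t)| .$$

By the inequalities of Chebyshev and Markov, for large $k$ there is probability at least $1/2$ that both $N\ge n2^{-k-1}$ and $\hat g\le4M$. Given the $X_j$, symmetry shows that $\sum_j\xi_jK(X_j/\delta)\ge0$ with probability at least $1/2$. So, with probability at least $1/4$,

$$0<\hat g\le4M\qquad\text{and}\qquad\hat h\ge(n\delta)^{-1}a\,\delta^{3/2}N\ge\tfrac12a\,16^{-k}.$$

Hence $\mathrm E(\hat r(0)-r(0))^2$ is at least a positive constant times $256^{-k}$ for large $k$. Since $c_n^2\gamma_n=O(k^2\,4096^{-k})$, the bound (3.1) fails.
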